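\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\I}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\oPhi}{\overline\Phi}
\newcommand{\hg}{\hat\gamma}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Extremal summands and the constants in non-uniform\\ estimates of the rate of convergence in the CLT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the constants in the Nagaev--Bikelis and Bikelis--Petrov inequalities for sums of independent random variables by examining the least favorable summands. We prove that the exact constant in the Bikelis--Petrov inequality, which needs only finite variances, is equal to the exact constant in its particular case involving third absolute moments. This constant lies between $3.04$ and $9.27$; the previous upper bound was $47.65$. We also prove the Nagaev--Bikelis inequality with the constant $3$ for all orders of moments $2+\delta$, $\delta\in[0,1]$. For $\delta=1$ the previous constant was $21.82$, and no constant below $1$ is possible for any $\delta$. The exact values of the constants are not determined.
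\end{abstract}

\section{Introduction}

Consider independent random variables (r.v.'s) $X_1,\ldots,X_n$ with $\E X_k=0$ and $\sigma_k^2:=\E X_k^2<\infty$, and put
$$
S_n:=\sum_{k=1}^nX_k,\qquad B_n^2:=\sum_{k=1}^n\sigma_k^2>0,\qquad
L_{2+\delta,n}:=\frac1{B_n^{2+\delta}}\sum_{k=1}^n\E|X_k|^{2+\delta},\quad\delta\in[0,1].
$$
Let $\Phi$ and $\ph$ be the standard normal distribution function and density, $\oPhi:=1-\Phi$, and
$$
\Delta_n(x):=|\Prob(S_n<xB_n)-\Phi(x)|,\qquad x\in\R.
$$
The Berry--Esseen inequality
\begin{equation}\label{BE}
\sup_{x\in\R}\Delta_n(x)\le C L_{3,n}
\end{equation}
holds with $C=0.5583$ (Shevtsova~\cite{Sh13}). Its non-uniform counterpart
\begin{equation}\label{NB}
\Delta_n(x)\le K_0(\delta)\frac{L_{2+\delta,n}}{1+|x|^{2+\delta}},\qquad x\in\R,\ n\in\N,
\end{equation}
is due to Nagaev~\cite{Nagaev} for identically distributed (i.i.d.) summands with $\delta=1$, and to Bikelis~\cite{Bikelis} in general. Bikelis also obtained an estimate which requires no moments beyond the second:
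\begin{equation}\label{Bik}
\Delta_n(x)\le A\sum_{k=1}^n\E\min\Big\{\frac{|X_k|^3}{(1+|x|)^3B_n^3},\ \frac{X_k^2}{(1+|x|)^2B_n^2}\Big\}.
\end{equation}
Let $\mathcal G$ be the class of even functions $g\colon\R\to[0,\infty)$ for which $g(u)$ and $u/g(u)$ are positive and non-decreasing on $(0,\infty)$. Petrov~\cite{Petrov} showed that
\begin{equation}\label{Pet}
\Delta_n(x)\le A\,\frac{\sum_{k=1}^n\E X_k^2g(X_k)}{(1+|x|)^2B_n^2\,g((1+|x|)B_n)},\qquad g\in\mathcal G .
\end{equation}
Every $g\in\mathcal G$ satisfies $g(u)/g(t)\ge\min\{1,|u|/t\}$ for $t>0$, and the right-hand side is itself in $\mathcal G$. Hence \eqref{Bik} and \eqref{Pet} hold with the same constants. From now on $K_0(\delta)$ and $A$ denote the least possible constants.

The constant $K_0(1)$ has been estimated since the 1970s. Michel~\cite{Michel} (i.i.d.\ case) and Paditz~\cite{Paditz} brought it below $32$. The best upper bounds known to us are $21.82$ in general and $17.36$ in the i.i.d.\ case~\cite{Sh13}; for $\delta<1$ see the survey in~\cite{Sh20} and table~\ref{Tab} below. These bounds rest on Nagaev's scheme of truncation and exponential tilting. Pinelis~\cite{Pinelis} analysed that scheme and considered it unlikely to lead much below $10$--$12$. For the constant $A$, Korolev and Popov~\cite{KP} obtained $A\le47.65$ in general and $A\le39.32$ in the i.i.d.\ case. A proof of \eqref{Bik} by Stein's method was given by Chen and Shao~\cite{CS}.

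The known lower bounds are far smaller. A result of Chistyakov~\cite{Chistyakov} gives $K_0(1)\ge1$, and Pinelis~\cite{Pinelis} showed that $K_0(1)>1.0135$. Bentkus~\cite{Bentkus} conjectured that the constant is $1$ if $1+|x|^3$ is replaced by $|x|^3$. Using two-point distributions, Shevtsova~\cite{Sh20} proved that $K_0(\delta)\ge1$ for all $\delta\in[0,1]$, tabulated slightly larger minorants, and showed that $A>1.6153$.

This comparison leaves two questions. The first is whether the constants are of the size of their upper bounds or of their lower bounds. The second is whether the generality of \eqref{Bik} and \eqref{Pet} has to be paid for by a larger constant than the one needed for third moments. The uniform case suggests that it does: Osipov's inequality~\cite{Osipov}, the analogue of \eqref{Bik}, is known with the constant $1.87$ (Korolev and Dorofeeva~\cite{KD}), against $0.5583$ in \eqref{BE}. We show that in \eqref{Bik} and \eqref{Pet} there is no such loss, and that the lower bounds for $K_0(\delta)$ are correct to within a factor of three.

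Our proofs start from summands that violate the desired inequality by the largest amount. For them, the conditional probability of the event $\{S_n\ge xB_n\}$ given one summand is an explicit function of that summand. Since this function must behave like a probability, the summands turn out to be bounded. The same function replaces the concentration inequality in Stein's method~\cite{Stein}.

Optimizing over the law of one summand at a time goes back to Hoeffding~\cite{Hoeffding}. Maximizing distributions were recently used by He and Cheng~\cite{HC} for the uniform inequality in the i.i.d.\ case. We also use the zero-bias inequality of Goldstein~\cite{Goldstein} and Tyurin~\cite{Tyurin}. The only computer-assisted result on which we rely is the value $0.5583$ in \eqref{BE}.

\section{Main results}

Denote by
$$
A_*:=\sup\frac{(1+|x|)^3\Delta_n(x)}{L_{3,n}}
$$
the least constant in \eqref{Pet} for the single function $g(u)=|u|$. The supremum is taken over all $x$, $n$ and all summands with finite third moments. Clearly, $A_*\le A$. The choice $n=1$, $\Prob(X_1=\sqrt2)=1/3=1-\Prob(X_1=-1/\sqrt2)$, $x=\sqrt2$ gives
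\begin{equation}\label{Alow}
A_*\ge(1+\sqrt2)^3\Big(\frac13-\oPhi(\sqrt2)\Big)\frac{3\sqrt2}5>3.04 .
\end{equation}

\begin{theorem}\label{T1}
The following statements hold in the class of all independent summands, and also within the class of i.i.d.\ summands.

{\rm(i)} If \eqref{BE} holds in the class with a constant $C\le0.5583$, then
$$
\sup_{x\in\R}\Delta_n(x)\le\sum_{k=1}^n\E\min\Big\{C\,\frac{|X_k|^3}{B_n^3},\ 1.21\,\frac{X_k^2}{B_n^2}\Big\}.
$$

{\rm(ii)} $A=A_*$.
\end{theorem}

Thus no function in $\mathcal G$ needs a larger constant in \eqref{Pet} than $g(u)=|u|$. Part (i) gives Osipov's inequality with the constant $1.21$. Moreover, the truncated third moments enter it with the exact Berry--Esseen constant, whatever its value is.

\begin{theorem}\label{T2}
Let $x_1=1.4938\ldots$ be the root of $(11-4x)/9=0.5583$, and let
\begin{equation}\label{cdef}
c(x):=\begin{cases}
0.5583,&|x|\le x_1,\\
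(11-4|x|)/9,&x_1\le|x|\le2,\\
3/(1+|x|^3),&|x|\ge2 .
\end{cases}
\end{equation}
For all independent centered summands with finite third moments we have
$$
\Delta_n(x)\le c(x)L_{3,n}\le\frac{3L_{3,n}}{1+|x|^3},\qquad x\in\R,\ n\in\N .
$$
\end{theorem}

The middle piece of \eqref{cdef} is the tangent to the last piece at $|x|=2$, so the second inequality follows by convexity. The function $(1+|x|)^3c(x)$ is largest at $|x|=29/16$. Together with Theorem~\ref{T1} and \eqref{Alow} this gives, also in the i.i.d.\ case,
$$
3.04<A<9.27 .
$$

\begin{theorem}\label{T3}
For all independent centered summands with finite variances we have
\begin{equation}\label{T3ineq}
\Delta_n(x)\le3\sum_{k=1}^n\E\min\Big\{\frac{|X_k|^3}{(1+|x|^3)B_n^3},\ \frac{X_k^2}{(1+x^2)B_n^2}\Big\},\qquad x\in\R,\ n\in\N .
\end{equation}
In particular, $K_0(\delta)\le3$ for every $\delta\in[0,1]$.
\end{theorem}

The constants $K_s(\delta)$, $s\ge0$, in the structural versions of \eqref{NB} considered in~\cite{Sh20} do not exceed $K_0(\delta)$. By the lower bounds proved there, they all lie in $[1,3]$ for $\delta\in(0,1]$. We do not find the exact constants and do not settle Bentkus' conjecture.

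\begin{table}[h]
\centering
\begin{tabular}{||l||c|c|c|c|c|c||}
\hline
$\delta$&0.1&0.3&0.5&0.7&0.9&1\\\hline
upper bound quoted in~\cite{Sh20}&11.67&13.10&14.84&17.14&20.07&21.82\\
upper bound of Theorem~\ref{T3}&3&3&3&3&3&3\\
lower bound~\cite{Pinelis,Sh20}&1.0061&1.0139&1.0167&1.0164&1.0147&1.0135\\\hline
\end{tabular}
\caption{Two-sided bounds for $K_0(\delta)$ in \eqref{NB} for arbitrary independent summands.}
\label{Tab}
\end{table}

\section{Proofs}

We take $B_n=1$ and write $W=S_n$, $L=L_{3,n}$, $t_\pm=\max\{\pm t,0\}$. All our majorants are invariant under a change of signs, and
$$
\oPhi(x)-\Prob(W\ge x)\le\Prob(-W\ge-x)-\oPhi(-x).
$$
So it suffices to bound $\Prob(W\ge x)-\oPhi(x)$ from above for all real $x$. By Cantelli's inequality,
\begin{equation}\label{Cant}
\Prob(W\ge x)-\oPhi(x)\le D(x):=\frac1{1+x_+^2}-\oPhi(x)<0.541 .
\end{equation}
The function $D$ decreases on $[1/2,\infty)$, with $D(1/2)<1/2$ and $D(1.2)<0.3$. For $z\ge0$ we have $D(-z)=\oPhi(z)$.

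\subsection{Extremal summands}

Let $c$ and $d$ be positive continuous functions on $\R$, and let
$$
\psi(u,x)=\min\{c(x)|u|^3,\ d(x)u^2\}+\eta\,c(x)|u|^3,\qquad\eta>0 .
$$
We also admit the cubic case $\psi(u,x)=c(x)|u|^3$, that is, $d\equiv\infty$ and $\eta=0$. For fixed $n$ consider the functional
$$
\mathcal F=\Prob(W\ge x)-\oPhi(x)-\sum_{k=1}^n\E\psi(X_k,x)
$$
of $x\in\R$ and of the laws of the summands (arbitrary, or i.i.d.), subject to $\E X_k=0$ and $B_n=1$.

\begin{lemma}\label{L1}
If $\sup\mathcal F>0$, then the supremum is attained. Suppose that $c$ and $d$ are continuously differentiable near the maximizing point $x$. For the maximizer put $P=\Prob(W\ge x)$, $\psi(u)=\psi(u,x)$, and
$$
G_k(u)=\Prob(W-X_k+u\ge x),\qquad
Q_k(u)=P+\theta_ku+\gamma(u^2-\sigma_k^2)+\psi(u)-\E\psi(X_k),
$$
where
$$
\lambda=\ph(x)-\sum_j\E\psi_x(X_j),\qquad\theta_k=\lambda-\E\psi_u(X_k),\qquad
2\gamma=x\lambda-\sum_j\E X_j\psi_u(X_j).
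$$
The partial derivatives $\psi_x,\psi_u$ are those of the branch on which the minimum is attained (the cubic one in case of a tie). Then $G_k\le Q_k$ on $\R$, and $G_k=Q_k$ on the support of $X_k$.
\end{lemma}

\begin{proof}
Along a maximizing sequence $x$ stays bounded by \eqref{Cant}, and hence so do the third absolute moments. Pass to a subsequence along which $x$ converges and the laws converge weakly. The means and variances converge as well. The probability $\Prob(W\ge x)$ is upper semicontinuous and $\E\psi(X_k,x)$ is lower semicontinuous. So the limit is a maximizer.

Fix $u\in\R$ and replace the law $F_k$ of $X_k$ by $(1-t)F_k+t\delta_u$, where $\delta_u$ is the unit mass at $u$. The probability that the sum is at least $x$ becomes $P+t(G_k(u)-P)$. The sum now has mean $tu$ and variance $V_t=1+t(u^2-\sigma_k^2)-t^2u^2$. After centering and normalization the threshold becomes $x_t=(x-tu)/\sqrt{V_t}$, and
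$$
\frac{dx_t}{dt}\Big|_{t=0}=-u-\frac x2(u^2-\sigma_k^2).
$$
For each value of each summand, bound $\psi$ from above by the branch that is active at $t=0$. This gives a minorant of $\mathcal F$ which equals $\mathcal F$ at $t=0$. It may be differentiated under the expectation sign, since the third moments are finite. Its right derivative at zero is $G_k(u)-Q_k(u)$, and this number cannot be positive. In the i.i.d.\ case we perturb all the laws at once, which multiplies the derivative by $n$.

Since $\E G_k(X_k)=P=\E Q_k(X_k)$, we have $G_k(X_k)=Q_k(X_k)$ almost surely. The set $\{G_k\ge Q_k\}$ is closed, because $G_k$ is upper semicontinuous. Hence it contains the support.
\end{proof}

Below we discard the summands that vanish identically and omit the index $k$. The function $G$ is non-decreasing and takes values in $[0,1]$. Therefore
\begin{equation}\label{mono}
Q\ge0\ \text{ on }\R;\qquad Q(s)\le1\ \text{ and }\ Q(u)\ge Q(s)\quad\text{for $s$ in the support and }u\ge s .
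\end{equation}
Put $\varrho=d(x)/c(x)$. If the support contains a point $-a\in[-\varrho,0)$, then $Q(0)\ge Q(-a)$ gives $\theta\ge\gamma a+ca^2\ge-\gamma_-^2/(4c)$. As $Q(0)\ge0$, in this case
\begin{equation}\label{Qlow}
Q(u)\ge\psi(u)-\gamma_-u^2-\frac{\gamma_-^2}{4c}\,u,\qquad u>0 .
\end{equation}

\begin{lemma}\label{L2}
In the setting of Lemma~\ref{L1} let $d<\infty$, $N=d\varrho^2$ and $\Gamma=\gamma_-\varrho^2$. If
\begin{equation}\label{cond}
N-\Gamma>1+\max\Big\{\gamma_-,\ \frac{\Gamma^2}{4N}\Big\},
\end{equation}
then $|X_k|\le\varrho$ for all $k$, and consequently $P-\oPhi(x)>c(x)L$.
\end{lemma}

\begin{proof}
Suppose that $-a<-\varrho$ is in the support. By \eqref{mono} we have $Q'(-a)\ge0$, so that $\theta a\ge2\gamma a^2+a\psi'(a)\ge2\gamma a^2+2\psi(a)$. Hence
$$
1+\gamma_-\ge Q(0)\ge Q(0)-Q(-a)=\theta a-\gamma a^2-\psi(a)\ge(d-\gamma_-)a^2\ge N-\Gamma,
$$
contrary to \eqref{cond}. Thus \eqref{Qlow} applies. For $u>\varrho$ it gives $Q(u)\ge N-\Gamma-\Gamma^2/(4N)>1$, so $u$ is not in the support. Finally, $\psi(u)\ge c|u|^3$ for $|u|\le\varrho$, and $\mathcal F>0$.
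\end{proof}

These lemmas are used as follows. Assume that $\Delta_n(x)\le c(x)L$ holds throughout the class, but that
\begin{equation}\label{goal}
\Prob(W\ge x)-\oPhi(x)\le\sum_k\E\min\{c(x)|X_k|^3,\ d(x)X_k^2\}
\end{equation}
fails for some summands and some $x$. After decreasing $x$ slightly, it fails with $\Prob(W>x)$ on the left. By approximation in mean square it then fails for some bounded summands. So $\sup\mathcal F>0$ for small $\eta>0$, and \eqref{goal} fails at the maximizer too. If \eqref{cond} holds there, Lemma~\ref{L2} gives a contradiction. To verify \eqref{cond} we use $\sum_k\E\psi(X_k)<D(x)$, which implies
\begin{equation}\label{gammalow}
2\gamma\ge x\ph(x)-D(x)\max\Big\{0,\ 3+\frac{xc'(x)}{c(x)},\ 2+\frac{xd'(x)}{d(x)}\Big\}.
\end{equation}

\subsection{Proof of Theorem~\ref{T1}}

(i) Take $c\equiv C$ and $d\equiv1.21$, so that $\varrho^2>4.69$. By \eqref{gammalow}, $\gamma_-\le1.5\cdot0.541<0.812$ for $x\ge0$. For $x=-z<0$ we get $\gamma_-\le\frac12z\ph(z)+\frac32\oPhi(z)\le\frac34$, because the middle expression decreases in $z$. Therefore
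$$
N-\Gamma=\varrho^2(d-\gamma_-)>1.86>1+\gamma_-,\qquad
N-\Gamma-\frac{\Gamma^2}{4N}=\varrho^2\Big(d-\gamma_--\frac{\gamma_-^2}{4d}\Big)>1.2,
$$
and \eqref{cond} holds.

(ii) Put $z=|x|$ and take $c=A_*(1+z)^{-3}$, $d=A_*(1+z)^{-2}$. Then $\varrho=1+z$ and $N=A_*>3$ by \eqref{Alow}. For $z\le1/2$ inequality \eqref{goal} follows from (i), so the maximizer has $z>1/2$. The maximum in \eqref{gammalow} equals $3/(1+z)$.

If $x>1/2$, then $D(x)\le\min\{1/2,(1+x^2)^{-1}\}$, whence $\gamma_-\le1/2$ and $\Gamma\le\frac32(1+x)D(x)\le3/2$. If $x<-1/2$, then
$$
\gamma_-\le\tfrac12z\ph(z)+\oPhi(\tfrac12)<\tfrac12,\qquad
\Gamma\le\tfrac12z(1+z)^2\ph(z)+\tfrac32(1+z)\oPhi(z)<0.61+0.71<\tfrac32 .
$$
In both cases $N-\Gamma>3/2$, while the maximum in \eqref{cond} is at most $1/2$. So \eqref{goal} holds, that is, $A\le A_*$.\qed

\subsection{Two auxiliary lemmas}

Let $R(z)=\oPhi(z)/\ph(z)=\int_0^\infty e^{-zt-t^2/2}dt$ be Mills' ratio, and let $\eps(z)=1/R(z)-z$. Then
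$$
zR-R'=1,\qquad R'=-\eps R,\qquad R''=(1-z\eps)R,
$$
and $R''$ is positive and decreasing. The function $\eps$ is decreasing and convex~\cite{Sampford}. Laplace's continued fraction gives
\begin{equation}\label{epsb}
\frac z{z^2+2}\le\eps(z)\le\frac1z,\qquad\text{hence}\qquad1-z\eps(z)\le\frac2{z^2+2},\qquad z>0 .
\end{equation}

For a bounded centered r.v.\ $X$ that is not identically zero, let $-a$ and $b$ be the endpoints of its support, and put
$$
m=\E X_+=\E X_-,\quad v_\pm=\E X_\pm^2,\quad\beta_\pm=\E X_\pm^3,\quad
\sigma^2=v_++v_-,\quad\tau=v_+-v_-,\quad\beta=\beta_++\beta_-,
$$
$$
j(u)=mu-u_-^2,\qquad q(u)=|u|^3-3\tau u-\beta,\qquad\mu=\E Xq(X).
$$
We write $L_\pm$ for the sum of $\beta_\pm$ over all summands.

Goldstein~\cite{Goldstein} and Tyurin~\cite{Tyurin} proved that the mean distance between $X$ and its zero-bias transform is at most $\beta/(2\sigma^2)$. Equivalently,
$|\E X\omega(X)-\sigma^2\E\omega'(X)|\le\frac12\|\omega''\|_\infty\beta$
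for every $\omega$ with a Lipschitz derivative. If $0\le\omega''\le\rho$, we apply this to $\omega(u)-\rho u^2/4$ and obtain
\begin{equation}\label{GT}
-\tfrac12\rho\beta_-\le\E X\omega(X)-\sigma^2\E\omega'(X)\le\tfrac12\rho\beta_+ .
\end{equation}

\begin{lemma}\label{L3}
For arbitrary bounded summands define $P$ and $G_k$ as in Lemma~\ref{L1}, and let
$$
I=\sum_k\E X_kG_k(X_k),\qquad J=\sum_k\E j_k(X_k)\big(G_k(X_k)-P\big).
$$
Then, with $z=|x|$, $R=R(z)$ and $\eps=\eps(z)$,
\begin{align}
P/R&\le I+\eps J+\tfrac12(1-z\eps)PL_+&&\text{if }x>0,\label{St+}\\
(1-P)/R&\ge I-\eps J-\tfrac12(1-z\eps)L_+&&\text{if }x<0.\label{St-}
\end{align}
\end{lemma}

\begin{proof}
Note that $I=\E W\I(W\ge x)$. Put $r=\eps R$, and let $\omega(t)=R(z+t)-R+rt$ for $t\ge0$ and $\omega(t)=0$ for $t<0$. Then $\omega'\ge0$ and $0\le\omega''\le\rho:=(1-z\eps)R$. The function $rt_+-\omega(t)$ is non-decreasing. The differential equation for Mills' ratio gives
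\begin{equation}\label{ident}
\I(w\ge z)=(Rw+r)\I(w\ge z)-rw(w-z)_++w\,\omega(w-z)-\omega'(w-z),
\end{equation}
and the same identity holds with $\I(w>z)$.

Fix a summand $X$ and let $X'$ be an independent copy of it. Condition on $\xi=x-(W-X)$, and denote the conditional expectation by $\E_\xi$. The distribution function of $\xi$ is $G$. Put
$$
p=\E_\xi\I(X\ge\xi),\qquad Y=\E_\xi X(X-\xi)_+\ge0,
$$
so that $\E p=P$. Since $\sigma^2=\E_\xi X(X-\xi)$, we have $\sigma^2-Y\le\E_\xi X_-(\xi-X)_+$. Therefore
$$
p(\sigma^2-Y)\le\E_\xi X'_-(X-X')\I(X'<\xi\le X).
$$
Averaging over $\xi$ and using the monotonicity of $G$, we get
\begin{equation}\label{Jb}
\E p(\sigma^2-Y)\le\E X'_-(X-X')\big(G(X)-G(X')\big)=\E j(X)\big(G(X)-P\big).
\end{equation}

Let $x>0$. Substitute $w=W$ into \eqref{ident} and take expectations. This represents $P-RI$ as the sum, over the summands, of the expectations of
$$
r(\sigma^2p-Y)+Z,\qquad\text{where}\quad Z=\E_\xi X\omega(X-\xi)-\sigma^2\E_\xi\omega'(X-\xi).
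$$
We have $Z\le rY$, because $rt_+-\omega(t)$ is non-decreasing and $\omega'\ge0$. Also $Z\le\rho\beta_+/2$ by \eqref{GT}. Hence
$$
r(\sigma^2p-Y)+Z=rp(\sigma^2-Y)+pZ+(1-p)(Z-rY)\le rp(\sigma^2-Y)+\tfrac12\rho p\beta_+,
$$
and \eqref{St+} follows from \eqref{Jb}.

Let $x<0$. Substitute $V=-W$ into the strict form of \eqref{ident}. We have $\E V\I(V>z)=I$ and $\E V(V-z)_+=1-\E W(W-x)_+$. Therefore
$$
1-P=RI-r\big(P-\E W(W-x)_+\big)+\E\big[V\omega(V-z)-\omega'(V-z)\big].
$$
Here $P-\E W(W-x)_+$ is the sum of the terms $\E(\sigma^2p-Y)\le\E p(\sigma^2-Y)$, so it is at most $J$. The last expectation is at least $-\rho L_+/2$, by \eqref{GT} applied to each $-X_k$.
\end{proof}

\begin{lemma}\label{L4}
Put $\nu=v_-/v_+$ and $H=v_+(3-2\nu^2+\nu^3)$. Then $H\ge\max\{v_-,\,3v_+-v_-\}$, and
\begin{gather}
\E Xj(X)=\beta_-+m\sigma^2,\qquad m\sigma^2\le\sqrt{\beta_+\beta_-},\label{m1}\\
-a(\beta_-+m\sigma^2)\le\E j(X)(X^2-\sigma^2)\le b\,m\sigma^2,\label{m2}\\
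-a\beta_-\le\mu\le\beta_+(b-H/b),\qquad\E j(X)q(X)\le m\mu+v_-\beta_+,\label{m3}\\
a^2+\tau\ge\max\{\tfrac34a^2,\ 3m^2\}.\label{m4}
\end{gather}
\end{lemma}

\begin{proof}
The bounds for $H$ state that $\nu^3-2\nu^2-\nu+3\ge0$ and $\nu(1-\nu)^2\ge0$ for $\nu>0$. The identity in \eqref{m1} is immediate. By the Cauchy--Schwarz inequality, $m^2\le v_\pm\Prob(\pm X>0)$ and $v_\pm^2\le m\beta_\pm$. Hence
\begin{equation}\label{CS}
m^2\sigma^2\le v_+v_-\le m\sqrt{\beta_+\beta_-},
\end{equation}
which proves \eqref{m1}. Next,
$$
\E j(X)(X^2-\sigma^2)=m\beta_+-m\beta_--\E X_-^4+v_-\sigma^2 .
$$
This gives \eqref{m2}, since $v_-^2\le\E X_-^4\le a\beta_-$, $\beta_-\le av_-$, $\beta_+\le bv_+$ and $v_+\le bm$.

By the log-convexity of moments and \eqref{CS},
$$
\E X_-^4\ge\frac{v_-^3}{m^2}\ge v_-^2(1+\nu),\qquad\E X_-^5\ge\frac{\beta_-v_-^2}{m^2}\ge\beta_-v_-(1+\nu).
$$
Thus $\mu=\E X_+^4-\E X_-^4-3(v_+^2-v_-^2)\le\E X_+^4-v_+H\le\beta_+(b-H/b)$. The same argument for $-X$ gives $-\mu\le\E X_-^4\le a\beta_-$. Furthermore,
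$$
-\E X_-^2q(X)=v_-\beta_++\beta_-(4v_--3v_+)-\E X_-^5\le v_-\beta_+-\beta_-v_+(\nu^2-3\nu+3)\le v_-\beta_+,
$$
and \eqref{m3} follows.

Finally, $v_-\le am$ and $\Prob(X>0)\le1-m/a$. Writing $a=m(1+t)$, we obtain
$$
a^2+\tau\ge a(a-m)+\frac{am^2}{a-m}=m^2\Big(1+t+t^2+\frac1t\Big),
$$
which implies \eqref{m4}.
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}

Suppose that the theorem is false, and apply Lemma~\ref{L1} with $\psi(u,x)=c(x)|u|^3$. By \eqref{BE}, the maximizer has $z:=|x|>x_1$, and $c$ is continuously differentiable there. We have
\begin{equation}\label{hyp}
P>\oPhi(x)+cL,\qquad L<D(x)/c,\qquad Q(u)=P+\lambda u+\gamma(u^2-\sigma^2)+cq(u).
\end{equation}
Put $\kappa=-c'(z)/c(z)$, $w=(3-z\kappa)c/2>0$, $\ph=\ph(z)$ and $\hg=\gamma/c$. Then
\begin{align*}
\lambda&=\ph+\kappa cL,&\gamma&=\tfrac12z\ph-wL&&\text{if }x>0,\\
\lambda&=\ph-\kappa cL,&\gamma&=-\tfrac12z\ph-wL&&\text{if }x<0.
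\end{align*}
By \eqref{mono} all summands are bounded. We shall bound their sizes and then obtain a contradiction from Lemma~\ref{L3}.

\medskip\noindent\emph{Step 1: elementary estimates.} Put
$$
U=z+\eps-\kappa,\qquad u_0=\max\{2/3,\ z-4/3\}.
$$
For $z\ge x_1$ we have $\eps\le0.44$ and
\begin{equation}\label{Ub}
U\ge1.039,\qquad U-(1+\eps/3)u_0\ge0.29 .
\end{equation}
To see this, bound $\eps$ from below by its tangent at $2$, where $\eps(2)=0.37321\ldots$ and $\eps'(2)=-0.1142\ldots$ On $[x_1,2]$ we have $\kappa=4/(11-4z)$. The resulting minorants are concave, and \eqref{Ub} holds for them at both endpoints.

For $z\ge2$ the function $\kappa=3z^2/(1+z^3)$ is convex and decreasing, so $U$ increases. The second expression in \eqref{Ub} equals $\frac43-\kappa+\eps(13-3z)/9$. On $[2,3]$ use the tangent and $\kappa\le\frac43-0.36(z-2)$. On $[3,13/3]$ use $\kappa\le1$. Beyond $13/3$ use $\kappa\le3/z$ and $\eps\le1/z$.

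Now let $x_1<x\le2$, and put $\zeta=c-\frac13\in[0,0.225]$, so that $w=\frac1{18}+2\zeta$. On this interval $\ph$ and $D$ are convex, and $(x^2-1)\ph\ge0.16$. Hence
$$
\ph\le0.054+0.342\zeta,\qquad\tfrac12x\ph\ge0.0539+0.18\zeta,\qquad
L\le L^*:=\frac{0.178+0.29\zeta}{1/3+\zeta}\in[0.435,\,0.534].
$$
We have $wL^*-\frac12x\ph\le0.6\zeta$, since this reduces to $0.2\zeta^2-0.0583\zeta+0.008\ge0$. Therefore
\begin{equation}\label{lin}
\gamma_-\le0.6\zeta,\qquad\gamma_-\le1.38\,\zeta L,\qquad\lambda+\tfrac43\gamma_-\le c,\qquad\lambda+\tfrac32\gamma\le c .
\end{equation}
For the last two bounds we used $\lambda\le\ph+\frac49L^*$ and $\lambda+\frac32\gamma\le\frac52\ph+(\frac49-\frac1{12})L^*$.

Let $x\ge2$. Then $L\le(1+x^3)/(3(1+x^2))$ and $w=\frac32c/(1+x^3)$, so $\hg_-\le1/(2(1+x^2))\le0.1$. The function $(1+x^2)(1+x^3)\ph(x)$ is less than $2.5$ on $[2,\infty)$, whence $\lambda\le c$. Its product with $x$ is log-concave and exceeds $3$ at $x=2$ and $x=3$, whence $\gamma\ge0$ for $x\le3$. If $\gamma<0$, then
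$$
\lambda+\tfrac43\gamma_-=(1-\tfrac23x)\ph+\frac{3x^2+2}{1+x^3}\,cL\le c .
$$

Let $x<0$. The functions $\ph/c$, $z\ph/c$, $\oPhi(z)/c$ and $w/c$ decrease for $z\ge x_1$. Their values at $x_1$ give $\lambda_+\le0.235c$ and $\hg_-\le0.285$.

Thus in all cases $\lambda_++\frac43\gamma_-\le c$, and $\hg_-\le1/4$ if $x>0$.

\medskip\noindent\emph{Step 2: the negative parts.} By \eqref{mono} we have $Q'(-a)\ge0$, that is, $3c(a^2+\tau)\le\lambda-2\gamma a$. If $a>2/3$, the right-hand side is at most $\frac32ac<\frac94a^2c$, contrary to \eqref{m4}. Hence $a\le2/3$ and $3(a^2+\tau)\le1$. By \eqref{m4} again,
\begin{equation}\label{am}
a\le\tfrac23,\qquad m\le\tfrac13 .
\end{equation}
Put $S=(\lambda_++\frac23\gamma_-)/c\le1-\frac23\hg_-$. Since $G=Q$ on the supports, \eqref{hyp} and Lemma~\ref{L4} give
\begin{equation}\label{IJ}
\begin{gathered}
I=\lambda+\gamma(L_+-L_-)+c\sum\mu,\\
J\le c\sum\Big[S\beta_-+(S+\hg_+b)\sqrt{\beta_+\beta_-}+m\mu+v_-\beta_+\Big],
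\end{gathered}
\end{equation}
where the sums run over the summands. For either sign of $x$ we shall derive an inequality
\begin{equation}\label{form}
U\sum(\beta_++\beta_-)<\sum\Big[U_+\beta_++U_-\beta_-+U_0\sqrt{\beta_+\beta_-}\Big]
\end{equation}
in which $U>U_\pm$ and $U_0^2\le4(U-U_+)(U-U_-)$. Such an inequality is impossible.

\medskip\noindent\emph{Step 3: the case $x<0$.} Combine \eqref{St-}, \eqref{IJ} and $1-P<\oPhi(z)-cL$. By \eqref{m3} and \eqref{am},
$$
-(1-\eps m)\mu+\eps v_-\beta_+\le a\beta_-+\eps am\beta_+\le\tfrac23\beta_-+\tfrac29\eps\beta_+ .
$$
Using also \eqref{epsb}, we obtain \eqref{form} with
$$
U_+=\hg_-+\frac1{(z^2+2)c}+\frac29\eps,\qquad U_-=\eps S+\frac23,\qquad U_0=\eps S .
$$
Here $S\le0.425$, so $U_0\le0.187$ and $U-U_-\ge0.185$. On $[x_1,2]$ we have $(z^2+2)c\ge2$. On $[2,\infty)$ the derivative of $1/((z^2+2)c)$ is less than $1/2$, while $U'>0.88$. Hence $U-1/((z^2+2)c)\ge0.539$ and $U-U_+\ge0.15$. Since $0.187^2<4\cdot0.15\cdot0.185$, this case cannot occur.

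\medskip\noindent\emph{Step 4: the positive parts for $x>0$.} We claim that every summand satisfies
\begin{equation}\label{claim}
u:=b-H/b+\eps v_-\le u_0 .
\end{equation}

Put $y=x-b$. Cantelli's inequality for $W-X$ and \eqref{Qlow} give
\begin{equation}\label{Cb}
cb\Big(b^2-\hg_-b-\frac{\hg_-^2}4\Big)\le Q(b)=G(b)\le\frac1{1+y_+^2}.
\end{equation}
For $x\le2$ this and \eqref{lin} yield $b\le1.45$.

For $x\ge2$ it yields $b\le\max\{3/2,\,x-4/3\}$. Indeed, otherwise $y<4/3$ and $0.93\,cb^3(1+y_+^2)\le1$. This is false for $y\le0$. For $0<y<4/3$ the quantity $cb^3=3b^3/(1+(b+y)^3)$ increases in $b$, so we may put $b=3/2$. Then
$$
0.93\cdot\tfrac{81}8(1+y^2)-1-(y+\tfrac32)^3\ge5.04-6.75y+3.58y^2>0,
$$
a contradiction.

In both cases $b\le x$. Hence $\eps b\le1$, and $u\le b$ because $H\ge v_-$. Now suppose that $u>u_0$. Then
$$
\tfrac23\le u_0<b\le\tfrac32,\qquad x<\tfrac{17}6,\qquad\sigma^2\le ab\le b^2,\qquad
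\frac{3a}b+4\eps b\le\frac2b+1.76b\le5 .
$$
The last inequality, together with $\beta\le bv_++av_-$ and $H\ge3v_+-v_-$, gives
$$
q(b)\ge b^3-b\Big[4v_+-\Big(3-\frac ab\Big)v_-\Big]\ge b^3-\frac43b(H-\eps bv_-)=\frac{b^2(4u-b)}3 .
$$
So, with $M=(4u_0-b)/3$,
\begin{equation}\label{Qb}
Q(b)>\oPhi(x)+\ph(x)b+(cM-\gamma_-)b^2+c(1+\kappa b)L .
\end{equation}

On the other hand, if $L<1$, we may apply \eqref{BE} to $W-X$. Its Lyapunov fraction is at most $(L-\sigma^3)(1-\sigma^2)^{-3/2}\le L/\sqrt{1-L^2}$. As $y\ge0$, we get
\begin{equation}\label{Gb}
G(b)\le\oPhi(y)+\frac{0.5583L}{\sqrt{1-L^2}}.
\end{equation}
Moreover, by Taylor's formula,
\begin{equation}\label{Tay}
\oPhi(y)\le\oPhi(x)+\ph(x)b+0.121b^2 .
\end{equation}
We show that these bounds contradict $Q(b)=G(b)$.

Let $x\le2$. The last term in \eqref{Gb} is at most $0.661L$, and $M\ge0.405\ge0.75L$. By \eqref{lin} and \eqref{Qb}--\eqref{Tay},
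$$
Q(b)-G(b)>\Big(\frac{8-3b}{27}-0.121\Big)b^2+L\Big[\frac49b-0.328+\zeta(1-0.63b^2)\Big].
$$
For $0.74\le b\le1.45$ both terms are non-negative. For $2/3\le b\le0.74$ the first exceeds $0.04$ and the second exceeds $-0.02$. This is a contradiction.

Let $2\le x<17/6$. Then $\gamma\ge0$ and $1/2\le y\le4/3$. For $0\le t\le0.45$ put
$$
F_t(x,y)=\oPhi(x)+\ph(x)b+cMb^2+tc(1+\kappa b),\qquad b=x-y,\quad M=\frac{4(x-4/3)-b}3 .
$$
For fixed $y$, and as long as $x\ge2$ and $2/3\le b\le3/2$,
$$
\frac{\partial F_t}{\partial x}=cb\Big[b+M(2-\kappa b)-\frac{x\ph(x)}c-t\,\frac{c''}c\Big]\ge cb\,[1.36-0.33-2.23t]>0 .
$$
Here we used $\kappa\le4/3$ and $M\ge(8-3b)/9$, and the fact that $x\ph/c$ and $c''/c$ decrease. Hence $F_t(x,y)\ge F_t(2,y)$.

At $x=2$ we have $cM\ge7/54>0.121$, so $F_0(2,y)>\oPhi(y)$ by \eqref{Tay}. Also, $b^2(8-3b)/27\ge0.23b-0.06$ on $[2/3,3/2]$. Therefore
$$
F_{0.45}(2,y)\ge1.06-0.48y>\max\Big\{\frac1{1+y^2},\ \oPhi(y)+0.282\Big\},\qquad\frac12\le y\le\frac43 .
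$$
If $L\ge0.45$, then \eqref{Qb} contradicts \eqref{Cb}. Let $L\le0.45$. The right-hand side of \eqref{Qb} is $F_L(x,y)$, which is affine in $L$. The right-hand side of \eqref{Gb} is convex in $L$, and it is less than $F_L(x,y)$ at $L=0$ and at $L=0.45$. So again $Q(b)>G(b)$. This proves \eqref{claim}.

\medskip\noindent\emph{Step 5: the case $x>0$.} By \eqref{m3}, \eqref{am} and \eqref{claim},
$$
(1+\eps m)\mu+\eps v_-\beta_+\le(1+\eps m)u\beta_+\le(1+\eps/3)u_0\beta_+ .
$$
If $\gamma\ge0$, then $b\le c^{-1/3}$ by \eqref{Cb}. By \eqref{epsb} and the bounds for $L$ in Step~1, we have $\frac12R''(x)L<1$. So we may replace $P$ by the smaller number $\oPhi(x)+cL$ on both sides of \eqref{St+}, and the inequality becomes strict. Together with \eqref{IJ} this gives \eqref{form} with $U_+=T+(1+\eps/3)u_0$, where
$$
T=\frac{(1+x^2)\oPhi(x)}{2c}+L\Big(\frac{1-x\eps}2-\frac wc\Big),\qquad
U_-=\eps S-\hg,\qquad U_0=\eps\big(S+\hg_+c^{-1/3}\big).
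$$

The first term of $T$ decreases in $x$, since its logarithmic derivative is $2x/(1+x^2)-U<0$. Its values at $x_1$, $2$ and $2.2$ are less than $0.196$, $0.171$ and $0.158$, respectively. By \eqref{epsb}, the second term is non-positive for $x\le2$. For $x\ge2$ it is at most
$$
\frac{x^3-1.5x^2-2}{3(1+x^2)(2+x^2)},
$$
which is less than $0.016$ on $[2,2.2]$ and less than $0.042$ everywhere. Thus $T\le0.2$, and $U-U_+\ge0.09$ by \eqref{Ub}. It remains to check that $U_0^2\le0.36(1.039-U_-)$.

If $\gamma<0$, then $U_0\le0.44(1-\frac23\hg_-)$ and $U_-=U_0+\hg_-$. The required inequality is convex in $\hg_-$, and it holds at $\hg_-=0$ and at $\hg_-=1/4$.

If $\gamma\ge0$ and $x\le2$, then $c^{-1/3}\le3/2$. By \eqref{lin} we have $U_-\le U_0\le0.44$, which suffices.

If $\gamma\ge0$ and $x\ge2$, then $\eps\le0.3733$ and $\hg c^{-1/3}\le\frac12x\ph\,c^{-4/3}<\frac14$. Hence $U_-\le0.374$ and $U_0\le0.467$, and $0.467^2<0.36\cdot0.665$.

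So \eqref{form} is impossible in this case too, and the theorem is proved.\qed

\subsection{Proof of Theorem~\ref{T3}}

Put $z=|x|$ and take $c=3/(1+z^3)$, $d=3/(1+z^2)$. The bound $\Delta_n(x)\le c(x)L$ holds by Theorem~\ref{T2}. For $z\le1.2$ inequality \eqref{goal} follows from Theorem~\ref{T1}(i), so the maximizer has $z>1.2$. Then
$$
\varrho=\frac{1+z^3}{1+z^2}\le z,\qquad N=\frac{3(1+z^3)^2}{(1+z^2)^3}\ge\frac32,
$$
and the maximum in \eqref{gammalow} is at most $2.7/(1+z^2)$.

If $x>0$, then $\Gamma+\gamma_-\le1.35D(1.2)<0.41$. If $x<0$, then
\begin{align*}
\Gamma&\le\tfrac12z^3\ph(z)+1.35\,\oPhi(1.2)<0.232+0.156,\\
\Gamma+\gamma_-&\le\tfrac12z(1+z^2)\ph(z)+1.35\,\oPhi(1.2)<0.317+0.156 .
\end{align*}
In both cases $\Gamma+\gamma_-<1/2$ and $\Gamma+\Gamma^2/6<1/2$. Hence \eqref{cond} holds, which proves \eqref{T3ineq}.

Finally, for $\delta\in[0,1]$, H\"older's inequality gives
$$
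\min\Big\{\frac{|u|^3}{1+z^3},\ \frac{u^2}{1+z^2}\Big\}\le\frac{|u|^{2+\delta}}{(1+z^3)^\delta(1+z^2)^{1-\delta}}\le\frac{|u|^{2+\delta}}{1+z^{2+\delta}} .
$$
Therefore $K_0(\delta)\le3$.\qed

\end{document}
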